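# Truthful Approximability and Inapproximability for the Allocation Problem with Supermodular Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Max $k$-Edge-Colored Clustering, each color can be viewed as a player with a supermodular utility for sets of vertices. We study the allocation problem for arbitrary nonnegative normalized supermodular utilities, given by value oracles, when the players may lie. Let $\beta$ be the least fraction of its value that a bundle keeps, on average, when its items are deleted independently at a uniformly random rate. We give one polynomial-time mechanism with payments that is truthful in expectation and has approximation ratio $O(\beta^{-1}\log^5(1/\beta))$.

We also prove a nearly matching lower bound, assuming NP $\not\subseteq$ BPP, for every class of such utilities that is closed under renaming, restriction, dummy items and nonnegative combinations. Under this assumption, if such a class has a $\rho$-approximation algorithm for a constant $\rho$, then our mechanism has ratio $O(\rho\log^7(2\rho))$ on it.

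**Keywords:** Approximation algorithms · Truthful mechanisms · Supermodular functions · Colored clustering

## 1 Introduction

We consider the allocation of a set $V$ of $m$ items to $k$ players. Player $j$ has a *utility* $f_j:2^V\to\mathbb Q_{\ge0}$. Throughout the paper, utilities satisfy $f_j(\emptyset)=0$ and are supermodular:
$$f_j(S\cup S')+f_j(S\cap S')\ge f_j(S)+f_j(S').$$
They are therefore monotone. They are given by value oracles. We seek disjoint bundles $S_1,\dots,S_k$ that maximize the *welfare* $\sum_jf_j(S_j)$. Items may remain unallocated. An algorithm has *ratio* $\rho\ge1$ if its expected welfare is at least $OPT/\rho$.

Alhamdan and Kononov [3] point out that this problem contains the Max $k$-Edge-Colored Clustering problem (MAX-$k$-EC) of Angel et al. [4]. Vertices are items, colors are players, and $f_j(S)$ is the weight of the edges of color $j$ inside $S$. They obtain ratio $144/49$, which was improved in [2, 6]. They also note that general supermodular utilities allow no constant ratio. In the language of auctions, Abraham, Babaioff, Dughmi and Roughgarden [1] had obtained ratio $r$ for nonnegatively weighted hypergraphs of rank $r$, and hence ratio 2 for MAX-$k$-EC.

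This view raises two questions. Which supermodular utilities allow a good approximation? And does it survive when the players report their own utilities? A *mechanism* computes an allocation and payments from the reports. It is *truthful in expectation* if an honest report maximizes a player's expected value minus payment, whatever the others report. It is *universally truthful* if this holds for every outcome of its coins.

For submodular utilities, truthfulness is very costly. Value queries give ratio $e/(e-1)$ [16], while mechanisms that are truthful in expectation and make polynomially many value queries have ratio $m^{\Omega(1)}$ [9]. For supermodular utilities, the general mechanism of Lavi and Swamy [14] has ratio $O(\sqrt m)$. Abraham et al. [1] obtain $O(\log^rm)$ for hypergraphs of constant rank $r$, and ask whether mechanisms can do as well as algorithms. Ratio $O(r)$ is known when the hypergraphs are drawn independently from known distributions [10]. We assume no distribution and no bound on the rank.

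### 1.1 Our Contributions

Let $f^{x}(S)$ be the expected value of $S$ after each item is deleted independently with probability $x$, and put
$$\bar f(S)=\int_0^1f^{x}(S)\,dx .$$
The *retention* $\beta$ of an instance is the minimum of $\bar f_j(S)/f_j(S)$ over all $j,S$ with $f_j(S)>0$. For hypergraphs of rank $r$ we have $\beta\ge1/(r+1)$. Retention can also be constant when the rank is unbounded. For example, take an additive utility plus nonnegative bonuses for complete bundles of any size. If the bonuses inside each set total at most $C$ times its additive value, then $\beta\ge1/(2C+2)$.

In Section 2 we describe a two-phase algorithm that sells items at posted prices. It is universally truthful. On its own it has ratio $O(r\log 2r)$ for hypergraphs of rank $r$, and so a constant ratio for MAX-$k$-EC.

In Section 3 we prove the main result (Theorem 2). A single polynomial-time mechanism is truthful in expectation for all supermodular utilities and has ratio $O(\beta^{-1}\log^5(1/\beta))$. It does not need to know $\beta$.

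In Section 4 we show that retention also limits algorithms that ignore incentives, on every class with the closure properties of Definition 1, unless NP $\subseteq$ BPP. Under this assumption, such a class has a constant-ratio algorithm if and only if it has a constant-ratio mechanism that is truthful in expectation. Moreover, ratio $\rho$ for an algorithm implies ratio $O(\rho\log^7(2\rho))$ for our mechanism (Corollary 1).

We use several known ideas. Prices are learned from sampled players, as in [8, 12]. Krysta and Vöcking [13] combine multiplicative price increases with sales of small probability. Replacing a utility by its value on a randomly thinned bundle is the proxy technique of [1, 7], which [1] attributes to Feige. The link with independent sets in graphs of bounded degree appears in [1] for hypergraphs. Logarithms are to base 2. Our constants are very large, and we have not optimized them.

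## 2 Two-Phase Randomized Pricing Algorithm

In this section the utilities are denoted by $u_1,\dots,u_k$. We compare the algorithm with the optimum $LP(u)\ge OPT$ of the configuration program
$$\max\Big\{\sum_{j,S}x_{jS}u_j(S)\ :\ \sum_Sx_{jS}\le1\ \ \forall j,\quad \sum_j\sum_{S\ni v}x_{jS}\le1\ \ \forall v,\quad x\ge0\Big\}.$$
We use the same notation for other nonnegative set functions. The program appears only in the analysis.

Write $u(v\mid S)=u(S)-u(S\setminus\{v\})$ and $\partial u(S)=\sum_vu(v\mid S)$. For $S'\subseteq S$, supermodularity and monotonicity give
$$u(v\mid S')\le u(v\mid S),\qquad u(S)-u(S')\le\sum_{v\in S\setminus S'}u(v\mid S).\tag{1}$$

For $A\subseteq V$ and prices $p\ge0$, the *demand* $D(A,p)$ is the smallest maximizer of $u(S)-p(S)$ over $S\subseteq A$, where $p(S)=\sum_{v\in S}p(v)$. It exists because the maximizers are closed under intersection. It can be found in polynomial time by submodular minimization [11].

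The algorithm has an integer parameter $r\ge1$. Let $L\ge1$ be the least integer with $n:=8^{L+3}\ge k$, and add players of zero utility until there are $n$. Put $T=4^L$ and
$$q=\frac1{2560\,r\,(17+2\lceil\log r\rceil)}.$$
For each *stage* $g\in\{0,\dots,L\}$ put
$$d_g=2^{L-g},\qquad \lambda_g=1+\frac1{d_g},\qquad \omega_g=\frac{4^g}{T},\qquad z_g=14+2\lceil\log r\rceil+L-g .$$
The algorithm runs for $T$ rounds. For $g<L$, we split the rounds into consecutive *$g$-epochs* of length $T/d_g$.

To *draw* a player means to choose one of the $n$ uniformly and independently. A player who has not been drawn before is *fresh*. Every item $v$ has a stack of entries, each with a *level* and a *counter*. Let $F(v)$ be the level of the top entry, or 0 if the stack is empty. Let $A$ be the set of unsold items.

Phase I makes *trials*, in which nothing is sold. A trial $s$ of stage $g$ records the current values $A_s=A$ and $F_s=F$, and the prices $p_s=\lambda_gF_s$. The *mark* of player $j$ on item $v$ is
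$$\mu_{sj}(v)=u_j\big(v\mid D_j(A_s,p_s)\big)$$
if $j$ is fresh at the start of trial $s$, and 0 otherwise.

**Algorithm 1** PRICING$(r)$

1. With probability $1/2$, give $V$ for free to a uniformly random player and stop. Otherwise start with $A=V$ and empty stacks, and perform steps 2–5 in each round $\tau=1,\dots,T$.
2. ***Phase I.*** Choose $h_\tau\in\{0,\dots,L\}$ independently, with $\Pr[h_\tau\ge g]=4^{-g}$. The round is *live* if fewer than $16\cdot8^L$ trials were made before it.
3. If the round is live, then for $g=0,\dots,h_\tau$ make $8^g$ trials of stage $g$. In trial $s$, draw a player $j$. For each $v$ with $\mu_{sj}(v)>0$, push an entry with level $2F_s(v)+\mu_{sj}(v)/r$ and counter $4^g$.
4. In every nonempty stack, decrease the top counter by one. Pop the entry if its counter reaches zero.
5. ***Phase II.*** For $g=0,\dots,L-1$ in this order, if a $g$-epoch ends with round $\tau$, hold the following *sale*. Let $\mathcal T$ be the set of trials of stage $g$ in that epoch.
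   - (a) Let $y(v)$ count the entries that these trials pushed on $v$ and that have been popped. Set $\kappa(v)=32(y(v)+z_g)$.
   - (b) For each $s\in\mathcal T$ draw a player $j$. Set $a_s(v)=\mu_{sj}(v)$ if $j$ was fresh at the start of the sale, and $a_s(v)=0$ otherwise. The *surcharge* $\theta(v)$ is the $\kappa(v)$-th largest of the numbers $a_s(v)$, or 0 if there are too few.
   - (c) For each $s\in\mathcal T$ in turn, with probability $q\omega_g$ draw a *buyer* $j$. If $j$ is fresh, sell $D_j(A,p_s+\theta)$ to $j$ at prices $p_s+\theta$, and remove it from $A$.

Here is the reason for this design. Only the top entry of a stack ages, so few entries are popped, and this limits the probability of selling an item. The entries that remain have geometrically increasing levels. A surcharge can therefore suppress most of the corresponding demands at little cost. The surcharge is known only in hindsight, so sales are delayed. During the delay, the loss of a few items may destroy a bundle of small surplus. The factors $\lambda_g$ provide a margin of order $1/d_g$, and the epochs are short in the same proportion.

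### 2.1 Analysis

We start with two properties of demands. The first is standard [15].

**Lemma 1.** *Let $D=D(A,p)$. Then $p(D)\le u(D)$, and $u(v\mid D)>p(v)$ for $v\in D$. If $A'\subseteq A$ and $p'\ge p$, then $D(A',p')\subseteq D$.*

*Proof.* For the first two claims, compare $D$ with $\emptyset$ and with $D\setminus\{v\}$. For $D'=D(A',p')$ we have
$$u(D')-u(D\cap D')\le u(D\cup D')-u(D)\le p'(D'\setminus D).$$
So $D\cap D'$ is also a maximizer for $(A',p')$, and $D'\subseteq D$. ∎

**Lemma 2.** *Let $0<\lambda<\lambda'$, $A'\subseteq A$ and $F,\theta\ge0$. Put $\mu(v)=u(v\mid D(A,\lambda F))$. Then*
$$u\big(D(A',\lambda F+\theta)\big)\ge u\big(D(A,\lambda'F)\big)-\frac{\lambda'}{\lambda'-\lambda}\Big(\sum_{v\in A\setminus A'}\mu(v)+\sum_v\min\{\mu(v),\theta(v)\}\Big).$$

*Proof.* Let $\Lambda$ be the expression in large parentheses. Put
$$C=D(A,\lambda'F),\quad D'=D(A',\lambda F+\theta),\quad C'=\{v\in C\cap A':\mu(v)>\theta(v)\},\quad S=C'\cap D'.$$
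Lemma 1 gives $C\subseteq D(A,\lambda F)$. By (1), $u(C)-u(C')+\theta(C')\le\Lambda$. Supermodularity and the optimality of $D'$ give
$$u(C')-u(S)\le u(C'\cup D')-u(D')\le\lambda F(C\setminus S)+\theta(C').$$
The optimality of $C$ gives $\lambda'F(C\setminus S)\le u(C)-u(S)$. Hence $(1-\lambda/\lambda')(u(C)-u(S))\le\Lambda$. Finally, $u(D')\ge u(S)$. ∎

Unless stated otherwise, we now condition on the algorithm not stopping in step 1. A round has fewer than $2\cdot8^L$ trials. So there are fewer than $18\cdot8^L$ trials and fewer than $54\cdot8^L<n/8$ draws. Also, the expected number of trials is at most $T\sum_g2^g<2\cdot8^L$. We obtain two facts.

- (P1) Given any history, a fresh player is drawn later with probability at most $1/8$. This remains true given all the $h_\tau$.
- (P2) Each round is live with probability at least $7/8$.

**Lemma 3.** *Each item $v$ is sold with probability at most $1/(80r)$. Given any history up to a trial of stage $g<L$, the probability that $v$ is sold between this trial and the end of its sale is at most $1/(80rd_g)$.*

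*Proof.* Condition on the history at the start of a sale of stage $g$, and omit $v$ from the notation. By Lemma 1 and (1), the buyer $j$ for trial $s$ can buy $v$ only if $\mu_{sj}>\theta$ and $j$ was fresh at the start of the sale. This has probability $q\omega_g\Pr[a_s'>\theta]$, where $a'_s$ is an independent copy of $a_s$.

Let $\theta_{-s}\le\theta$ be the surcharge computed without $a_s$. The numbers $a_s$ are independent, so
$$\Pr[a'_s>\theta]\le\Pr[a'_s>\theta_{-s}]=\Pr[a_s>\theta_{-s}].$$
At most $\kappa$ indices satisfy $a_s>\theta_{-s}$. Thus $v$ is sold in this sale with probability at most $q\omega_g\kappa$.

Now take any interval of $W$ rounds, and all sales whose epochs lie inside it. An entry of stage $g$ counted by one of their numbers $y$ had its counter decreased $4^g$ times in the interval. There is at most one decrease per round. So, for every outcome,
$$\sum q\omega_g\kappa\le\frac{32q}{T}\Big(W+\sum_{g<L}\frac{Wd_g}{T}4^gz_g\Big)=\frac{32qW}{T}\Big(1+\sum_{g<L}\frac{z_g}{d_g}\Big)\le\frac{W}{80rT}.$$
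Here we used $\sum_{g<L}z_g/d_g\le16+2\lceil\log r\rceil$.

The first claim is the case $W=T$. For the second, take the $g$-epoch of the trial. By the order in step 5, all relevant sales have epochs inside it. ∎

Write $\mathbb E_j$ for the average over the $n$ players. The next lemma shows that surcharges cost little.

**Lemma 4.** *Fix $g<L$, a $g$-epoch and an item $v$. Let $K=1024rd_g$. In the corresponding sale,*
$$\mathbb E\sum_{s\in\mathcal T}\mathbb E_j\min\{\mu_{sj}(v),\theta(v)\}\le\frac9K\,\mathbb E\sum_{s\in\mathcal T}\mathbb E_j\,\mu_{sj}(v).$$

*Proof.* We omit $v$ and write $z=z_g$. For a fixed $H>0$, let
$$N_H=\sum_{s\in\mathcal T}\mathbb E_j\mathbf 1[\mu_{sj}>H].$$
Let $X_H$ be the number of trials in $\mathcal T$ whose player, drawn in step 3, has mark above $H$. Then $\mathbb EX_H=\mathbb EN_H$. We claim that
$$\mathbb E\big[N_H\mathbf 1[\theta>H]\big]\le2e^{-z}\,\mathbb EN_H+8\,\mathbb EN_{KH}.\tag{2}$$
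The numbers $N_H$, $X_H$ and $\kappa$ are determined at the start of the sale. We distinguish three cases.

*Case 1: $N_H\le\kappa/4$.* Let $Z$ count the $s$ with $a_s>H$. Given the history, $Z$ is a sum of independent indicators with total mean at most $N_H$. Hence
$$\Pr[\theta>H]=\Pr[Z\ge\kappa]\le2^{-\kappa}e^{N_H}\le e^{-z}.$$
This case contributes at most $e^{-z}\mathbb EN_H$.

*Case 2: $N_H>\kappa/4$ and $X_H\le N_H/4$.* Put $G=N_H-2X_H$ and $\psi(G)=e^{G/2}-1-G/2\ge0$. An indicator $\xi$ of mean $t$ satisfies $\mathbb Ee^{t/2-\xi}\le1$. Applying this trial by trial gives $\mathbb Ee^{G/2}\le1$, without conditioning on the case. Since $\mathbb EG=-\mathbb EN_H$, we get $\mathbb E\psi(G)\le\mathbb EN_H/2$.

In the present case $G\ge N_H/2\ge4z\ge56$, so
$$N_H\le2G\le2e^{-G/4}\psi(G)\le2e^{-z}\psi(G).$$
This case also contributes at most $e^{-z}\mathbb EN_H$.

*Case 3: $N_H>\kappa/4$ and $X_H>N_H/4$.* Then $X_H>2(y+z)$. By Lemma 1, an entry with mark $\mu$ has level in $[\mu/r,3\mu]$. Levels at least double going up a stack. So at most $1+\log(3Kr)\le z$ entries with marks in $(H,KH]$ are still on the stack. Therefore $X_H-X_{KH}\le y+z<X_H/2$, and $N_H\le8X_{KH}$. This proves (2).

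Integrate (2) over $H>0$. Its left side becomes the left side of the lemma. On the right we use $\int N_H\,dH=\sum_s\mathbb E_j\mu_{sj}$, $\int N_{KH}\,dH=\frac1K\int N_H\,dH$ and $2e^{-z}\le1/K$. ∎

The *bundle* of a trial $s$ is $D_s=D_j(A_s,p_s)$ if its player $j=j(s)$ is fresh, and is empty otherwise. Define
$$\Phi_g=\omega_g\,\mathbb E\sum_{s\text{ of stage }g}u_{j(s)}(D_s),\qquad M_g=\omega_g\,\mathbb E\sum_{s\text{ of stage }g}\partial u_{j(s)}(D_s).$$
Let $\Phi=\sum_g\Phi_g$ and $M=\sum_gM_g$.

**Lemma 5.** *The expected welfare of Algorithm 1, including step 1, is at least $\frac q{40}(2\Phi-M/r)$.*

*Proof.* For a trial $s$ of stage $g<L$, let
$$c_s=\mathbb E_j\big[\mathbf 1[j\text{ is fresh at }s]\;u_j(D_j(A_s,\lambda_{g+1}F_s))\big].$$
During the trials of one round, $A$ is fixed, $F$ does not decrease, and the set of fresh players only shrinks. By Lemma 1, every trial of stage $g+1$ in this round has conditional expected value at most $c_s$. Stage $g+1$ has eight times as many trials as stage $g$. It follows stage $g$ with probability $1/4$, independently of the trials so far. Since $\omega_{g+1}=4\omega_g$,
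$$\Phi_{g+1}\le8\,\omega_g\,\mathbb E\sum_{s\text{ of stage }g}c_s.\tag{3}$$

Apply Lemma 2 to the buyer for trial $s$, noting that $\lambda_{g+1}/(\lambda_{g+1}-\lambda_g)\le2d_g$. The buyer is drawn independently of the surcharges and of the unsold items. By (P1), the positive term has expectation at least $\frac78c_s$, given the history up to $s$.

In the negative terms we include all players who were fresh at $s$. Their marks are determined at $s$, so Lemma 3 bounds the first sum. Lemma 4 bounds the second. Using (3), the sales of stage $g$ have expected welfare at least
$$q\Big(\frac7{64}\Phi_{g+1}-2d_g\Big(\frac1{80rd_g}+\frac9{1024rd_g}\Big)M_g\Big)\ge q\Big(\frac{\Phi_{g+1}}{10}-\frac{M_g}{20r}\Big).$$
Summing over $g<L$ gives at least $q\big((\Phi-\Phi_0)/10-M/(20r)\big)$. The gift in step 1 has expected welfare $\mathbb E_ju_j(V)\ge\Phi_0$. Averaging the two bounds proves the lemma. ∎

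**Lemma 6.** *If $LP(\partial u)\le r\,LP(u)$, then $520\,\Phi+4M/r\ge LP(u)/2$.*

*Proof.* By Lemma 1, the levels pushed in trial $s$ sum to at most $2u_{j(s)}(D_s)+\partial u_{j(s)}(D_s)/r$. Put $\Psi=2\Phi+M/r$.

Let $\tau$ be a uniformly random round. The value of $F(v)$ at its start is at most the level of the entry whose counter is decreased in that round. An entry of stage $g$ is decreased at most $4^g=\omega_gT$ times. So the expected value of $F(V)$ at the start of round $\tau$ is at most $\Psi$.

Now condition on $h_\tau=L$. This does not affect earlier rounds. Since $\Pr[h_\tau\ge g]=4^{-g}$, the trials of stage $g$ in round $\tau$ have expected total value $\Phi_g$ and expected total mark $M_g$. Thus the levels pushed in the round have expected sum at most $\Psi$. Throughout the round, $\mathbb EF(V)\le2\Psi$.

Let $x$ be optimal for $LP(u)$. A player's demand has value at least $u_j(S\cap A)-p(S)$ for every $S$. Since $\lambda_L=2$, a trial of stage $L$ has conditional expected value at least
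$$\frac1n\Big(\sum_{j\text{ fresh}}\sum_Sx_{jS}\,u_j(S\cap A)-2F(V)\Big).$$
Count the double sum as zero if the round is not live. By (P1), (P2), (1) and Lemma 3, its expectation is at least
$$\frac34LP(u)-\frac{LP(\partial u)}{80r}\ge\frac{LP(u)}2.$$
Stage $L$ has $n/512$ trials. Hence $512\,\Phi\ge512\,\Phi_L\ge LP(u)/2-4\Psi$. ∎

**Theorem 1.** *Algorithm 1 is universally truthful and runs in polynomial time. If $\partial u_j(S)\le r\,u_j(S)$ for all $j$ and $S$, then its ratio is $O(r\log2r)$.*

*Proof.* The sequence of draws and the role of each draw depend only on the coins. Apart from step 1, a player receives items or pays only as a fresh buyer. At that moment the player's report has not been used, and an honest report yields a best bundle at the posted prices. This proves truthfulness.

There are $O(k)$ rounds and demand computations. Each level arises from $O(k)$ doublings and additions, so it has polynomial size.

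Under the hypothesis, Lemma 6 applies and $M\le r\Phi$. So $\Phi\ge LP(u)/1048$. By Lemma 5 the expected welfare is at least $q\Phi/40$. ∎

A nonnegatively weighted hypergraph of rank $r$ satisfies the hypothesis, because $\partial u(S)$ counts each edge inside $S$ at most $r$ times.

## 3 A Mechanism for Arbitrary Supermodular Utilities

In general $\partial f(S)/f(S)$ can be of order $m$, even when the retention is constant. We therefore sell lotteries: a player who buys $S$ receives a random part of it. The right deletion rate depends on the instance, and we guess it. Even at the right rate, single bundles may violate the hypothesis of Theorem 1. We will show that the bound $M\le r\Phi$ still holds.

**Algorithm 2** LOTTERY

1. Choose each $b\in\{1,2,4,\dots\}$ with $b\le2\log(m+1)$ with probability $1/(2b)$. With the remaining probability, allocate nothing.
2. Choose $i$ uniformly from $\{1,\dots,3b\}$. Put
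$$\gamma=2^{-i},\quad\eta=4^{-b},\quad\delta=\frac{2^{-10b}}{10m},\quad J=\frac{m+k}{\delta^2},\quad r=\frac{2^{22}b}{\gamma}.$$
3. Sample independent sets $Q_1,\dots,Q_J\subseteq V$. Each is obtained from $V$ by deleting items independently at a rate $x$. Here $x=\gamma$ with probability $1-\eta$, and otherwise $x$ is uniform in $[0,1]$.
4. Run PRICING$(r)$ on the utilities $u_j(S)=\frac1J\sum_tf_j(S\cap Q_t)$. Let $S_1,\dots,S_k$ be the bundles.
5. Choose $t$ uniformly from $\{1,\dots,J\}$. Player $j$ receives $S_j\cap Q_t$ and pays the amount computed in step 4.

Deleting at a uniform rate is the same as choosing a uniform size in $\{0,\dots,m\}$ and then a uniform set of that size. The functions $u_j$ are supermodular and can be evaluated exactly.

### 3.1 Analysis

We first bound $M$ by the value of a linear program. The trial bundles need not form a feasible solution, even after scaling by a constant, so the proof uses the stacks again.

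**Lemma 7.** *Let $R\ge1$, and let $w_j$ be nonnegative set functions such that, for all $j$ and $S'\subseteq S$,*
$$\partial u_j(S)\le w_j(S)\le2w_j(S')+R\,\big(u_j(S)-u_j(S')\big).\tag{4}$$
*Then Algorithm 1 satisfies $M\le4\log(192Rr)\,LP(w)$.*

*Proof.* By LP duality there are $\sigma_j,\pi(v)\ge0$ with total sum $LP(w)$ and $w_j(S)\le\sigma_j+\pi(S)$ for all $j,S$.

Consider a trial with player $j$, bundle $D$ and marks $\mu(v)$. Apply (4) with $S=D$ and $S'=\{v\in D:R\mu(v)>\pi(v)\}$. Together with (1), this gives
$$\partial u_j(D)\le2\sigma_j+2\sum_{v\in D}\min\{\pi(v),R\mu(v)\}.$$
The items with $\mu(v)\ge4\pi(v)$ contribute at most $\partial u_j(D)/2$ to the right side. Therefore
$$\partial u_j(D)\le4\sigma_j+4\sum_{v\in D:\ \mu(v)<4\pi(v)}\min\{\pi(v),R\mu(v)\}.\tag{5}$$

Sum (5) over the trials, with weight $\omega_g$ for stage $g$. The expected total weight is at most $\sum_g8^g\le n$. So the first terms contribute at most $4\sum_j\sigma_j$ in expectation.

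Fix $v$. Its terms in (5) correspond to entries of its stack. The entries that are eventually popped have total weight at most 1, so their minima contribute at most $\pi(v)$. The other entries have weight at most 1 each, and all lie on the final stack. Those appearing in (5) have levels below $12\pi(v)$, and each mark is at most $r$ times the level. Since levels at least halve going down, their minima sum to at most
$$\pi(v)\sum_{t\ge0}\min\{1,12Rr\,2^{-t}\}\le\pi(v)\big(\log(12Rr)+3\big).$$
Adding these bounds proves the lemma. ∎

**Lemma 8.** *Let $f$ be a utility, $S'\subseteq S$ and $0<\gamma\le1$. Then*

*(a) $f(S)/(m+1)\le\bar f(S)\le f(S)/2$;*

*(b) $\partial f^{\gamma}(S)\le\frac2\gamma f^{\gamma/2}(S)$ and $\partial\bar f(S)\le f(S)$;*

*(c) $f^{\gamma/2}(S)-f^{\gamma/2}(S')\le\frac2\gamma\big(\bar f(S)-\bar f(S')\big)$.*

*Proof.* Let $\varphi(p)=f^{1-p}(S)$. This is the multilinear extension of $f$ on $S$, evaluated at $(p,\dots,p)$. The mixed second derivatives of the extension are nonnegative, so $\varphi$ is convex. Also $\varphi(0)=0$, and multilinearity gives $\partial f^{1-p}(S)=p\varphi'(p)$.

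Part (a) follows from $p^mf(S)\le\varphi(p)\le pf(S)$. For (b), convexity gives $\frac\gamma2\varphi'(1-\gamma)\le\varphi(1-\gamma/2)$, and $\int_0^1p\varphi'(p)\,dp\le\varphi(1)$.

By supermodularity and monotonicity, $f(S\cap Q)-f(S'\cap Q)$ is nonnegative and nondecreasing in $Q$. So $f^x(S)-f^x(S')$ is nonnegative and nonincreasing in $x$. Integrating over $[0,\gamma/2]$ gives (c). ∎

We may assume that some utility is nonzero. By Lemma 8(a), $1/(m+1)\le\beta\le1/2$. From now on, let $b$ be the least power of two with $2^{-b}\le\beta$. Then $b\le2\log(1/\beta)$, so step 1 can choose it. Write $B_x=LP(f^x)$ and $\bar B=LP(\bar f)$.

**Lemma 9.** *There is $i\in\{1,\dots,3b\}$ such that $\gamma=2^{-i}$ satisfies $B_{\gamma/2}\le2B_\gamma$ and $\gamma B_\gamma\ge\bar B/(4b)$.*

*Proof.* The function $B_x$ is nonincreasing, and $B_0\le2^b\bar B$. Choose $i\ge1$ to maximize $2^{-i}B_{2^{-i}}$. This gives the first inequality. The second follows from
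$$\bar B\le\int_0^1B_x\,dx\le2^{-b-1}B_0+\sum_{t=1}^{b+1}2^{-t}B_{2^{-t}}\le\frac{\bar B}2+2b\,\gamma B_\gamma .$$
Since $B_\gamma\le2^b\bar B$, it also gives $1/\gamma\le4b\,2^b\le8^b$. ∎

**Theorem 2.** *Algorithm 2 runs in polynomial time and is truthful in expectation for all nonnegative normalized supermodular utilities given by value oracles. On an instance of retention $\beta$, its expected welfare is $\Omega\big(LP(\bar f)/\log^5(1/\beta)\big)$. In particular, its ratio is $O(\beta^{-1}\log^5(1/\beta))$.*

*Proof.* Every choice in step 1 has $2^b\le(m+1)^2$, so $J$ is polynomial. Fix all coins except the one in step 5. The expected true value of buying $S$ is then exactly $u_j(S)$, computed from the true $f_j$. Truthfulness and the running time now follow from Theorem 1.

Let $b$ be as above and $\gamma$ as in Lemma 9. The algorithm chooses this pair with probability $1/(6b^2)$. Put $\tilde u_j=(1-\eta)f_j^\gamma+\eta\bar f_j$. By Hoeffding's inequality, with probability at least $1-2k2^me^{-2(m+k)}\ge1/2$ we have
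$$|u_j(S)-\tilde u_j(S)|\le\delta f_j(S)\qquad\text{for all }j,S.\tag{6}$$
Condition on these events. We verify (4) for
$$w_j=\frac2\gamma f_j^{\gamma/2}+2^{1-b}\bar f_j,\qquad R=10\cdot2^{8b}.$$
We omit $j$, and note that $w\ge2^{1-b}\bar f\ge2\eta f$. By (6), Lemma 8(b) and $2m\delta\le\eta$,
$$\partial u(S)\le\frac2\gamma f^{\gamma/2}(S)+\eta f(S)+2m\delta f(S)\le w(S).$$
By Lemma 8(c), $1/\gamma\le8^b$ and (6),
$$w(S)-w(S')\le\frac5{\gamma^2}\big(\bar f(S)-\bar f(S')\big)\le\frac R2\big(\tilde u(S)-\tilde u(S')\big)\le\frac R2\big(u(S)-u(S')\big)+R\delta f(S).$$
Since $R\delta f(S)\le\eta f(S)\le w(S)/2$, this proves (4).

Next, $\eta\bar f\ge\delta f$, so (6) gives $u\ge\frac34f^\gamma$. Hence $LP(u)\ge\frac34B_\gamma$. By Lemma 9 and $\gamma\le1/2$,
$$LP(\partial u)\le LP(w)\le\frac4\gamma B_\gamma+2^{1-b}\cdot4b\gamma B_\gamma\le\frac5\gamma B_\gamma\le\frac7\gamma LP(u).$$
In particular, Lemma 6 applies. Since $\log(192Rr)\le45b$, Lemma 7 gives
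$$\frac Mr\le\frac{1260}{2^{22}}LP(u)\le\frac{LP(u)}{2000}.$$
Lemma 6 now gives $\Phi\ge LP(u)/1050\ge M/r$. By Lemma 5, the expected welfare is at least $q\Phi/40$.

We have $q=\Omega(\gamma/b^2)$. So the conditional expected welfare is $\Omega(\gamma B_\gamma/b^2)=\Omega(\bar B/b^3)$. Removing the conditioning leaves $\Omega(\bar B/b^5)$. Finally, $\bar B\ge\beta\cdot OPT$. ∎

## 4 Inapproximability

We reduce from Maximum Independent Set. Bhangale and Khot [5] proved that there are constants $c>0$ and $\Delta_0$ with the following property. For every fixed $\Delta\ge\Delta_0$, it is NP-hard, under randomized reductions, to approximate the largest independent set in graphs of maximum degree $\Delta$ within a factor $c\Delta/\log^2\Delta$.

**Definition 1.** *A* closed class *is a set $\mathcal F$ of utilities on finite ground sets that is closed under renaming items, restricting to a subset of the items, adding dummy items that do not affect the value, and taking nonnegative rational linear combinations. Its retention $\beta(\mathcal F)$ is the infimum of $\bar f(S)/f(S)$ over all $f\in\mathcal F$ and $S$ with $f(S)>0$.*

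Suppose that $\beta(\mathcal F)<1/\Delta$. After restricting and scaling, we can fix $f\in\mathcal F$ with ground set $U$ such that $f(U)=1$ and $\bar f(U)<1/\Delta$. Put $N=3\Delta|U|^2$.

Given a graph $\Gamma$ of maximum degree at most $\Delta$, we create one player for each vertex. We create $N$ items for each edge, and $N(\Delta-\deg j)$ private items for each vertex $j$. Let $I_j$ consist of the private items of $j$ and the items of its edges. Then $|I_j|=\Delta N$. Define $f_j(S)$ as the average of $f(\iota^{-1}(S))$ over all injections $\iota:U\to I_j$. Each $f_j$ belongs to $\mathcal F$ and depends on a constant number of items.

**Lemma 10.** *The optimum welfare is at least the independence number of $\Gamma$. From any allocation of welfare $W$, one can compute in polynomial time an independent set of size at least $W/4$.*

*Proof.* For the first claim, give $I_j$ to each vertex $j$ of an independent set.

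Now take any allocation. Let $x_j$ be the fraction of $I_j$ that $j$ does not receive, and let $Y_x=\{j:x_j\le x\}$. Every item of an edge is missed by at least one of its ends. So $Y_x$ spans at most $x\Delta|Y_x|$ edges. By Turán's bound, the minimum-degree greedy algorithm finds an independent set of size at least $|Y_x|/(1+2x\Delta)$ in $Y_x$. Run it on each of the distinct sets $Y_x$, and let $a$ be the largest size found. Then
$$|Y_x|\le(1+2x\Delta)\,a\qquad\text{for all }x\in[0,1].$$

Put $\chi(x)=f^x(U)$. This is a nonincreasing polynomial on $[0,1]$ with $\chi(0)=1$ and $\chi(1)=0$. A uniformly random map $U\to I_j$ fails to be injective with probability at most $|U|^2/N=1/(3\Delta)$. So player $j$ has value at most $\chi(x_j)+1/(3\Delta)$.

There are $|Y_1|\le3\Delta a$ players, so the error terms sum to at most $a$. Finally,
$$\sum_j\chi(x_j)=\int_0^1|Y_x|\,(-\chi'(x))\,dx\le a\int_0^1(1+2x\Delta)(-\chi'(x))\,dx=a\big(1+2\Delta\bar f(U)\big)\le3a .$$
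Thus $W\le4a$. ∎

**Theorem 3.** *Assume NP $\not\subseteq$ BPP. If a randomized polynomial-time algorithm has constant ratio $\rho$ on a closed class $\mathcal F$, then $1/\beta(\mathcal F)=O(\rho\log^2(2\rho))$. The hidden constant is absolute.*

*Proof.* Choose $\Delta\ge\Delta_0$ with $c\Delta/\log^2\Delta>8\rho$ and $\Delta=O(\rho\log^2(2\rho))$. Suppose that $\beta(\mathcal F)<1/\Delta$. By Lemma 10, the algorithm yields an independent set whose expected size is at least $1/(4\rho)$ of the maximum. Its size is then at least $1/(8\rho)$ of the maximum with probability at least $1/(8\rho)$. Repeating $O(\rho)$ times gives an $8\rho$-approximation with probability at least $2/3$. By [5], this implies NP $\subseteq$ BPP. ∎

**Corollary 1.** *Assume NP $\not\subseteq$ BPP, and let $\mathcal F$ be a closed class. If some randomized polynomial-time algorithm has constant ratio $\rho$ on $\mathcal F$, then Algorithm 2, which is truthful in expectation, has ratio $O(\rho\log^7(2\rho))$ on $\mathcal F$. The hidden constant is absolute.*

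*Proof.* Every instance from $\mathcal F$ has retention at least $\beta(\mathcal F)$. Combine Theorems 2 and 3. ∎

## 5 Conclusion

Unless NP $\subseteq$ BPP, a closed class of supermodular utilities has a constant approximation ratio exactly when its retention $\beta$ is positive. In that case the best ratio is $1/\beta$ up to powers of $\log(1/\beta)$, both for algorithms and for mechanisms that are truthful in expectation. One mechanism attains this bound on all classes. Several questions remain.

- Can the polylogarithmic factor in Corollary 1 be replaced by an absolute constant?
- Does Theorem 2 hold with universal truthfulness? We obtain this stronger property only under the hypothesis of Theorem 1.
- For MAX-$k$-EC our proof gives a constant above $10^9$. Can a truthful mechanism match the algorithmic ratio 2?

## References

[1] I. Abraham, M. Babaioff, S. Dughmi, and T. Roughgarden. "Combinatorial Auctions with Restricted Complements". In: *EC* (2012). arXiv:1205.4104.

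[2] A. Ageev and A. Kononov. "A 0.3622-Approximation Algorithm for the Maximum k-Edge-Colored Clustering Problem". In: *MOTOR* (2020).

[3] Y. M. Alhamdan and A. Kononov. "Approximability and Inapproximability for Maximum k-Edge-Colored Clustering Problem". In: *CSR* (2019).

[4] E. Angel et al. "Clustering on k-Edge-Colored Graphs". In: *Discrete Applied Mathematics* 211 (2016), pp. 15–22.

[5] A. Bhangale and S. Khot. "UG-Hardness to NP-Hardness by Losing Half". In: *CCC* (2019).

[6] A. Crane, T. Stanley, B. D. Sullivan, and N. Veldt. "Edge-Colored Clustering in Hypergraphs: Beyond Minimizing Unsatisfied Edges" (2025). arXiv:2502.13000.

[7] S. Dobzinski, H. Fu, and R. Kleinberg. "Truthfulness via Proxies". Preprint (2010).

[8] S. Dobzinski, N. Nisan, and M. Schapira. "Truthful Randomized Mechanisms for Combinatorial Auctions". In: *STOC* (2006).

[9] S. Dughmi and J. Vondrák. "Limitations of Randomized Mechanisms for Combinatorial Auctions". In: *FOCS* (2011). arXiv:1109.1055.

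[10] M. Feldman, N. Gravin, and B. Lucier. "Combinatorial Auctions via Posted Prices". In: *SODA* (2015).

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] N. Korula and M. Pál. "Algorithms for Secretary Problems on Graphs and Hypergraphs". In: *ICALP* (2009).

[13] P. Krysta and B. Vöcking. "Online Mechanism Design (Randomized Rounding on the Fly)". In: *ICALP* (2012).

[14] R. Lavi and C. Swamy. "Truthful and Near-Optimal Mechanism Design via Linear Programming". In: *Journal of the ACM* 58.6 (2011).

[15] D. M. Topkis. "Minimizing a Submodular Function on a Lattice". In: *Operations Research* 26.2 (1978), pp. 305–321.

[16] J. Vondrák. "Optimal Approximation for the Submodular Welfare Problem in the Value Oracle Model". In: *STOC* (2008).
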